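\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Sharp residual rates for the accelerated randomized
Bregman-Kaczmarz method with many rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

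\begin{document}
\maketitle

\begin{abstract}
The smallest squared gradient norm of Nesterov's method decays like $k^{-3}$,
one power faster than its objective gap. We show that the accelerated randomized
Bregman-Kaczmarz method (ARBK), run without restarts, loses this extra power
for almost $m^2$ iterations, where $m$ is the number of rows. For
$m\le K\le cm^2/\log^{12}m$ we construct a problem with objective
$\lambda\|x\|_1+\frac12\|x\|_2^2$, unit rows and a condition number bounded by a
large absolute constant, on which, with probability $9/10$, \emph{each} of the
first $K$ iterates has squared residual at least $cC_0m^2/K^2$. Here $C_0$ is the
initial error from the known convergence theorem. A matching upper bound holds
for all $1$-strongly convex objectives and all matrices with unit rows. In this
range, ARBK therefore has no better residual guarantee than the method without
acceleration. Multiplying one of its step sizes by a fixed
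$\beta\in[\frac12,1)$ restores the rate $m^3/K^3$. For sufficiently many rows we
determine the transition between the two rates up to absolute constants.
\end{abstract}

\section{Introduction}
Let $\bA x=b$ be a consistent linear system with $\bA\in\RR^{m\times n}$,
$m\ge2$, that is processed one row at a time. Among its solutions we look for
\begin{equation}\label{eq:PB}
\hat x=\operatorname*{argmin}_{x\in\RR^n} f(x)\quad\text{subject to}\quad \bA x=b,
\end{equation}
where $f:\RR^n\to\RR$ is $1$-strongly convex and possibly nonsmooth. The main
example is the sparsity promoting function
\begin{equation}\label{eq:spf}
f(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2 .
\end{equation}
Throughout, the rows $a_i^\top$ have unit norm and are sampled independently and
uniformly. Tondji, Lorenz and Necoara~\cite{TLN} introduced the accelerated
randomized Bregman-Kaczmarz method (ARBK) for~\eqref{eq:PB} and proved
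\begin{equation}\label{eq:source}
\EE\|x_k-\hat x\|_2^2\le\frac{8m^2}{(k-1+2m)^2}\,C_0,
\end{equation}
with the initial error $C_0$ recalled in~\eqref{eq:C0}.

The error in~\eqref{eq:source} cannot be observed. A stopping rule has to use
the residual $\bA x_k-b$, which is also reported in all experiments
of~\cite{TLN}. After $T=k/m$ epochs, \eqref{eq:source} bounds its expected square
by $\mathcal O(\|\bA\|_2^2C_0/T^2)$. There is reason to hope for more: the
residual is the gradient of the dual function, and Nesterov's method finds a
squared gradient norm of order $T^{-3}$ within $T$ steps. We determine how far
the residual bound of ARBK can be improved. The factor $\|\bA\|_2^2$ can be
removed for the best iterate, but the power $T^{-2}$ is correct for almost $m$
epochs.

\subsection{Related work}
The randomized Kaczmarz method~\cite{SV} was extended to~\eqref{eq:spf}
in~\cite{LWSM,SL} and accelerated for $\lambda=0$ in~\cite{LS,LW}. ARBK is the
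primal form of the coordinate descent method APPROX~\cite{FR}. Block and
restarted versions, with linear rates under an error bound, are given
in~\cite{TNL}. Lower bounds for classes of randomized coordinate
methods~\cite{LS,HFY} concern objective values or distances for strongly convex
functions. They do not decide between $T^{-2}$ and $T^{-3}$ for the gradient.

For full gradients, Nesterov~\cite{Nes} obtained the rate $T^{-3}$ by appending
gradient steps to the fast gradient method, and $T^{-4}$ up to logarithms by
regularization. Kim and Fessler~\cite{KF} and Shi, Du, Jordan and Su~\cite{SDJS}
proved that the fast gradient method has the rate $T^{-3}$ by itself, and
Du~\cite{Du} showed that the bound of~\cite{KF} is sharp. These are the results
closest to ours. We know of no counterpart, positive or negative, for ARBK or
APPROX.

Our construction uses three known ideas. Linearized Bregman iterations discover
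small entries of the solution late~\cite{OMDY}. On quadratic problems, sampling
noise feeds back into a momentum method through a Volterra equation~\cite{PP}.
Quadratic Gauss sums produce mutually unbiased bases~\cite{WF}.

\subsection{Contribution}
We multiply one step size of ARBK by $\beta\in[\frac12,1]$, so that $\beta=1$ is
the method of~\cite{TLN}. Let $K\ge m$ be the number of iterations and put
\begin{equation}\label{eq:TQ}
T=K/m,\qquad Q=1+(1-\beta)T .
\end{equation}
\begin{itemize}
\item If $m\ge CQ^8T\log^{12}(2T)$, there is an instance of~\eqref{eq:spf} with
bounded condition number on which, with probability $9/10$, all squared residuals
up to iteration $K$ are at least $cC_0/(QT^2)$ (Theorem~\ref{thm:lower}). The
instance depends on $m$, $K$ and $\beta$. The bound holds along typical runs, so
it applies to every stopping rule that returns an iterate.
\item On every instance, the smallest expected squared residual is at most
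$CC_0/(QT^2)$, without any dependence on $\|\bA\|_2$ (Theorem~\ref{thm:upper}).
\item For $\beta=1$ the lower bound covers $K\le cm^2/\log^{12}m$. This range is
optimal up to the logarithm, since Theorem~\ref{thm:upper} gives a faster rate
when $K/m^2\to\infty$.
\end{itemize}
The lower bound concerns this family of methods. It does not cover restarts,
regularization or averages of iterates.

\subsection{Outline}
Section~\ref{sec:notions} fixes notation. Section~\ref{sec:method} states the
method and its dual form. Section~\ref{sec:results} contains both theorems and
the proof of the upper bound. The lower bound is proved in
Section~\ref{sec:example}, and Section~\ref{sec:conclusion} lists what remains
open.

\section{Notation and basic notions}\label{sec:notions}
We write $h=1/m$, $\|\cdot\|$ for the Euclidean or spectral norm, $e_i$ for the
unit vectors, and $\diag(\mathbf X)$ for the diagonal part of a matrix.
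Expectation conditional on the indices $i_0,\dots,i_{k-1}$ is denoted by $\EE_k$.
The letters $c,C$ stand for positive absolute constants that may change from line
to line. The soft shrinkage is $S_\lambda(t)=\max\{|t|-\lambda,0\}\sign(t)$. For
$f(x)=\sum_lw_l|x_l|+\frac12\|x\|^2$ with $w_l\ge0$, the conjugate satisfies
$\nabla f^*(x^*)_l=S_{w_l}(x^*_l)$.

The dual function of~\eqref{eq:PB} and its gradient are
\[
\Psi(y)=f^*(\bA^\top y)-b^\top y,\qquad \nabla\Psi(y)=\bA\nabla f^*(\bA^\top y)-b .
\]
Let $\hat y$ be a minimizer and $\Psi^*=\Psi(\hat y)=-f(\hat x)$. Then
$\hat x=\nabla f^*(\bA^\top\hat y)$, and $\Psi(y)-\Psi^*$ is the Bregman distance
from $\nabla f^*(\bA^\top y)$ to $\hat x$~\cite{TLN}. The constant
in~\eqref{eq:source} is
\begin{equation}\label{eq:C0}
C_0=(1-h)(\Psi(y_0)-\Psi^*)+\tfrac12\|y_0-\hat y\|^2 .
\end{equation}
Both $\varphi=f^*$ and $\varphi=\frac12\|\cdot\|^2-f^*$ are convex with
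$1$-Lipschitz gradient, and hence satisfy
\begin{equation}\label{eq:coco}
\varphi(u')-\varphi(u)-\scp{\nabla\varphi(u)}{u'-u}
\ge\tfrac12\|\nabla\varphi(u')-\nabla\varphi(u)\|^2 .
\end{equation}
We also use the Burkholder-Rosenthal inequality~\cite{Bur}: there is an absolute
constant $C_R$ such that real martingale differences $D_j$ satisfy, for
$r\in\{4,8\}$,
\begin{equation}\label{eq:ros}
\EE\max_\ell\Big|\sum_{j<\ell}D_j\Big|^r\le
C_R\Big[\EE\Big(\sum_j\EE_jD_j^2\Big)^{r/2}+\sum_j\EE|D_j|^r\Big].
\end{equation}

\section{The method and its coordinate descent form}\label{sec:method}

\begin{algorithm}[ht]
\caption{ARBK$(\beta)$; the choice $\beta=1$ is the method of~\cite{TLN}}
\label{alg}
\begin{algorithmic}[1]
\STATE choose $y_0\in\RR^m$ and set $x_0^*=t_0=\bA^\top y_0$, $\theta_0=1/m$
\FOR{$k=0,1,\dots$}
\STATE $c_k=(1-\theta_k)x_k^*+\theta_kt_k$ and $\tilde x_k=\nabla f^*(c_k)$
\STATE draw $i=i_k$ uniformly from $\{1,\dots,m\}$
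\STATE $x^*_{k+1}=c_k-(\scp{a_i}{\tilde x_k}-b_i)\,a_i$
\STATE $t_{k+1}=t_k-\frac{\beta}{m\theta_k}(\scp{a_i}{\tilde x_k}-b_i)\,a_i$
\STATE $\theta_{k+1}=\frac12\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The iterates of Algorithm~\ref{alg} are $x_k=\nabla f^*(x_k^*)$. Put
$\tau_k=h/\theta_k$ and $\tau_{-1}=\sqrt{1-h}$. Then $\tau_0=1$, and for $k\ge0$
\begin{equation}\label{eq:tau}
\tau_k^2-\tau_{k-1}^2=h\tau_k,\qquad \tfrac h2\le\tau_{k+1}-\tau_k\le h,\qquad
\tau_{k-1}^2=(1-\theta_k)\tau_k^2\ge\tfrac12\tau_k^2 .
\end{equation}
We have $(x_k^*,t_k,c_k)=(\bA^\top y_k,\bA^\top z_k,\bA^\top v_k)$, where
$z_0=y_0$ and
\begin{equation}\label{eq:dual}
v_k=(1-\theta_k)y_k+\theta_kz_k,\qquad y_{k+1}=v_k-G_k,\qquad
z_{k+1}=z_k-\beta\tau_kG_k .
\end{equation}
Here $g_k=\nabla\Psi(v_k)=\bA\tilde x_k-b$ and $G_k=g_{k,i_k}e_{i_k}$, so that
$\EE_kG_k=hg_k$ and $\EE_k\|G_k\|^2=h\|g_k\|^2$. In terms of the momentum
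$p_k=(z_k-y_k)/\tau_k$ we have $v_k=y_k+hp_k$ and
\begin{equation}\label{eq:mom}
p_{k+1}=\frac{\tau_k-h}{\tau_{k+1}}\,p_k-\frac{\beta\tau_k-1}{\tau_{k+1}}\,G_k,
\qquad v_{k+1}=v_k-G_k+hp_{k+1}.
\end{equation}

The next lemma is the usual energy estimate~\cite{FR} with all remainders kept.
Let
\[
\Delta(y,v)=\Psi(y)-\Psi(v)-\scp{\nabla\Psi(v)}{y-v},\qquad
\delta_k=\Psi(v_k)-\tfrac12\|G_k\|^2-\Psi(y_{k+1}).
\]
The two cases of~\eqref{eq:coco} give
\begin{equation}\label{eq:rem}
\Delta(y,v_k)\ge\tfrac12\|\nabla f^*(\bA^\top y)-\tilde x_k\|^2,\qquad
\delta_k\ge\tfrac12\|x_{k+1}-\tilde x_k+g_{k,i_k}a_{i_k}\|^2 .
\end{equation}

\begin{lemma}\label{lm:energy}
For $y\in\RR^m$ let
$\mathcal E_k(y)=\beta\tau_{k-1}^2(\Psi(y_k)-\Psi(y))+\frac12\|z_k-y\|^2$. Then
\begin{equation}\label{eq:energy}
\frac{\mathcal E_k(y)-\EE_k\mathcal E_{k+1}(y)}{\beta}
=\frac{1-\beta}2h\tau_k^2\|g_k\|^2+\tau_k^2\EE_k\delta_k
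+\tau_{k-1}^2\Delta(y_k,v_k)+h\tau_k\Delta(y,v_k).
\end{equation}
\end{lemma}
\begin{proof}
Since $\tau_k^2v_k=\tau_{k-1}^2y_k+h\tau_kz_k$, we have
\[
\tau_k^2(\Psi(v_k)-\Psi(y))-\tau_{k-1}^2(\Psi(y_k)-\Psi(y))
=h\tau_k\scp{g_k}{z_k-y}-\tau_{k-1}^2\Delta(y_k,v_k)-h\tau_k\Delta(y,v_k).
\]
Combine this with $\EE_k\Psi(y_{k+1})=\Psi(v_k)-\frac h2\|g_k\|^2-\EE_k\delta_k$ and
\[
\EE_k\|z_{k+1}-y\|^2=\|z_k-y\|^2-2\beta h\tau_k\scp{g_k}{z_k-y}
+\beta^2h\tau_k^2\|g_k\|^2 .\qedhere
\]
\end{proof}

In particular $\EE\,\mathcal E_k(\hat y)\le C_0$. Thus~\eqref{eq:source} holds for
ARBK$(\beta)$ with an additional factor $1/\beta$.

\section{Residual rates for the accelerated Bregman-Kaczmarz method}
\label{sec:results}

\begin{theorem}\label{thm:upper}
Let $f$ be $1$-strongly convex, let $\bA$ have unit rows and smallest positive
singular value $\sigma_{\min}$, and let $\beta\in[\frac12,1]$, $K\ge m$, $T=K/m$.
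Then ARBK$(\beta)$ satisfies
\[
\min_{k<K}\EE\|\bA x_k-b\|^2\le\frac{C\,C_0}{T^3}\,
\min\Big\{T,\ \frac1{1-\beta},\ \sqrt{mT},\ \frac{m}{\sigma_{\min}^2}\Big\},
\]
and the same holds for $\tilde x_k$.
\end{theorem}
\begin{proof}
For $y=\hat y$, the expectations of the right-hand sides of~\eqref{eq:energy} sum
to at most $2C_0$. We use this repeatedly. Since $\|\bA\|^2\le m$,
\eqref{eq:rem} gives $h\|\bA x_k-b-g_k\|^2\le2\Delta(y_k,v_k)$, and so
$h\sum_k\tau_k^2\EE\|\bA x_k-b-g_k\|^2\le8C_0$. Moreover
$h\sum_{k<K}\tau_k^2\ge T^3/12$, and all four numbers in the minimum are at least
$1$. It therefore suffices to bound
\[
\Sigma=h\sum_{k<K}\tau_k^2\,\EE\|g_k\|^2
\]
by $CC_0$ times each of them. The bound $\Sigma\le4C_0/(1-\beta)$ is immediate;
this is the argument of~\cite{KF,SDJS}.

Let $Z_k=\EE\|z_k-\hat y\|^2\le2C_0$ and $U_k=\EE\|z_k-\hat y-\beta\tau_kg_k\|^2$.
Each coordinate is updated with probability $h$, so $Z_{k+1}=(1-h)Z_k+hU_k$.
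Summation gives $h\sum_{k<K}U_k\le2C_0(1+T)$. As
$\beta^2\tau_k^2\EE\|g_k\|^2\le2U_k+2Z_k$, we get $\Sigma\le16C_0(1+2T)$.

Finally, let $u_k$ be the projection of $\tilde x_k-\hat x$ onto the row space of
$\bA$, so that $g_k=\bA u_k$. By~\eqref{eq:rem},
\[
u_{k+1}=u_k-\scp{a_{i_k}}{u_k}a_{i_k}+\epsilon_k,\qquad
\|\epsilon_k\|^2\le4\delta_k+4\Delta(y_{k+1},v_{k+1}),\qquad
\|u_k\|^2\le2\Delta(\hat y,v_k).
\]
Hence $\sum_k\tau_k^2\EE\|\epsilon_k\|^2\le8C_0$ and
$h\sum_k\tau_k\EE\|u_k\|^2\le4C_0$. Also $\tau_{-1}^2\|u_0\|^2\le2C_0$ and
\[
\|G_k\|^2\le\|u_k\|^2-\|u_{k+1}\|^2+2\|u_k\|\|\epsilon_k\|+\|\epsilon_k\|^2 .
\]
Multiply by $\tau_k^2$, sum by parts using~\eqref{eq:tau}, and apply the
Cauchy-Schwarz inequality:
\[
\Sigma\le14C_0+2\Big(8C_0\sum_{k<K}\tau_k^2\EE\|u_k\|^2\Big)^{1/2}.
\]
The last sum is at most $4m\tau_KC_0\le 8mTC_0$, and also at most
$m\Sigma/\sigma_{\min}^2$. This gives the two remaining bounds.
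\end{proof}

With $Q$ from~\eqref{eq:TQ}, the first two terms of the minimum give the bound
$CC_0/(QT^2)$. Our main result shows that it is attained.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let
$\beta\in[\frac12,1]$, $\lambda>0$ and $K\ge m$, define $T,Q$ by~\eqref{eq:TQ},
and assume
\begin{equation}\label{eq:range}
m\ge C\,Q^8\,T\log^{12}(2T).
\end{equation}
Then there are $n$, a matrix $\bA\in\RR^{m\times n}$ with unit rows and
$c\bI\preceq\bA\bA^\top\preceq C\bI$, a vector $b\ne0$ and a dual solution
$\hat y$ such that ARBK$(\beta)$ for the objective~\eqref{eq:spf}, started at
$y_0=0$, satisfies with probability at least $9/10$
\[
\min\big\{\|\bA x_k-b\|^2,\ \|\bA\tilde x_k-b\|^2\big\}\ge\frac{c\,C_0}{QT^2}
\qquad\text{for all }k\le K .
\]
If $\lambda\|x\|_1$ may be replaced by $\sum_lw_l|x_l|$ with $w_l\ge0$, one can
take $n=m$.
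\end{theorem}

For $\beta=1$, condition~\eqref{eq:range} holds whenever
$m\le K\le cm^2/\log^{12}m$. The two theorems and Markov's inequality give the
cost of a residual test.

\begin{corollary}\label{cor}
Let $0<\varepsilon\le c$, and let $k_\varepsilon$ be the first $k$ with
$\|\bA x_k-b\|\le\varepsilon\sqrt{C_0}$. Each of the following holds with
probability at least $9/10$.
\begin{itemize}
\item[(a)] On every problem with unit rows, $k_\varepsilon\le Cm\varepsilon^{-1}$
for $\beta=1$, and $k_\varepsilon\le Cm\varepsilon^{-2/3}$ for $\beta=\frac12$.
\item[(b)] If $m\ge C\varepsilon^{-1}\log^{12}(1/\varepsilon)$, then on a suitable
problem from Theorem~\ref{thm:lower}, $k_\varepsilon\ge cm\varepsilon^{-1}$ for
$\beta=1$.
\end{itemize}
\end{corollary}

\begin{remark}
The Bregman-Kaczmarz method without acceleration satisfies
$\EE\Psi(y_k)-\Psi^*\le2mC_0/(m+k)$~\cite{LX}, and one step decreases $\Psi$ by at
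least $\frac h2\|\nabla\Psi(y_k)\|^2$ in expectation. Summing over the second half
of a run shows that it also needs only $\mathcal O(\varepsilon^{-1})$ epochs. On
the problem in (b), $\nabla\Psi$ is $C$-Lipschitz. The fast gradient method on
$\Psi$, that is, the accelerated linearized Bregman method~\cite{HMG}, therefore
needs $\mathcal O(\varepsilon^{-2/3})$ products with $\bA$ and $\bA^\top$~\cite{KF}.
On this problem ARBK needs polynomially more passes over the matrix than its
deterministic counterpart.
\end{remark}

\begin{remark}
Let $\beta=1$. Since $\|\bA\|\le C$, Theorem~\ref{thm:lower} also gives
$\|x_k-\hat x\|^2\ge cC_0/T^2$ for all $k\le K$. So the order of~\eqref{eq:source}
is sharp in the range~\eqref{eq:range}, even for the best iterate. Taking $T$ of
order $m/\log^{12}m$ shows that the factor $m$ in the last term of
Theorem~\ref{thm:upper} is necessary up to logarithms.
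\end{remark}

\section{A worst-case example}\label{sec:example}
This section proves Theorem~\ref{thm:lower}. The idea is as follows. The solution
has a few small nonzero entries. The corresponding entries of $x_k^*$ accelerate
through the interval on which the shrinkage vanishes, and overshoot its end at
prescribed times. Each overshoot creates a short burst in the residual, and row
sampling scatters the burst into all other directions. For $\beta=1$ the sampling
noise there returns the energy that the Kaczmarz steps remove, so the residual
stays large until the next burst. This balance holds in expectation. To make it
hold along typical runs, we choose a matrix that keeps the residual spread over
all rows.

We fix three numerical parameters in this order: a large power of two $d$, a
large $s_1$, and a small $\nu>0$. In this section $c$, $C$ and $\mathcal O(\cdot)$
may depend on $d$, but not on $s_1$ or $\nu$. Let
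\[
s_l=s_1(1+1/Q)^{l-1},\qquad J=\min\{l:s_l\ge6s_1T\},\qquad M=500J\log(2T).
\]
Then $Q\le J\le M$ and $J\le CQ\log(2T)$. By~\eqref{eq:range} we may assume that
\begin{equation}\label{eq:small}
\varepsilon_*=(JM)^4\,T/m
\end{equation}
is as small as we wish in terms of $d,s_1,\nu$. In particular $m$ is large,
$Jh\le\sqrt h$, and $Jh\le1/\tau_k$ for $k\le K$. All iteration indices below are
at most $K$.

\subsection{The instance}
Let $\mu_\alpha=d\,2^{-\alpha}/(1-2^{-d})$ for $\alpha=1,\dots,d$. These numbers
have mean $1$. For a function $\phi$ on them, put
$\bar\phi=\frac1d\sum_\alpha\phi(\mu_\alpha)$.

By Bertrand's postulate there is a prime $q$ with $m/(4d)<q\le m/(2d)$, and $q>d$
as $m$ is large. Consider the unitary matrices
$q^{-1/2}\big(e^{2\pi\mathrm i(\alpha t^2+st)/q}\big)_{s,t\in\mathbb Z_q}$ for
$\alpha=1,\dots,d$, and let $\bU_\alpha$ be their real representations of size
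$2q$. Quadratic Gauss sums have modulus $\sqrt q$. Hence all entries of
$\bU_\alpha$, and of $\bU_\alpha\bU_{\alpha'}^\top$ for $\alpha\ne\alpha'$, are at
most $q^{-1/2}$ in modulus. Let $\mathbf F$ be an orthogonal $d\times d$ matrix
with entries $\pm d^{-1/2}$. Let $\bV$ be the orthogonal matrix with blocks
$\mathbf F_{\alpha\alpha'}\bU_\alpha$, and let $\mathbf D$ be block diagonal with
blocks $\mu_\alpha\bI_{2q}$. We set
\[
\bA=\bV\mathbf D^{1/2},\qquad \bH=\bA\bA^\top=\bV\mathbf D\bV^\top .
\]
The blocks of $\phi(\bH)$ are
$\big(\sum_{\alpha''}\mathbf F_{\alpha\alpha''}\mathbf F_{\alpha'\alpha''}
\phi(\mu_{\alpha''})\big)\bU_\alpha\bU_{\alpha'}^\top$. So its diagonal entries
equal $\bar\phi$, and its other entries are $\mathcal O(\sqrt h\max|\phi|)$. In
particular $\bA$ has unit rows. To reach exactly $m$ rows we add $m-2dq$ equations
$x_i=0$ in new variables. They remain satisfied, so we omit these coordinates from
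all vectors, with $G_k=0$ when one of them is drawn.

Let $V_l$ be the columns of $\bV$; their entries are at most $2\sqrt h$ in modulus.
The first $J\le2q$ of them belong to the eigenvalue $\mu_1\ge1$. Let $\bP$ be the
orthogonal projection onto the span of the others. It commutes with $\bH$, and the
entries of $\bI-\bP$ are at most $4Jh$ in modulus. Therefore
\begin{equation}\label{eq:flat}
(\phi(\bH)\bP)_{ii}=\bar\phi+\mathcal O(Jh\max|\phi|),\qquad
|(\phi(\bH)\bP-\bar\phi\,\bI)_{ii'}|\le C\sqrt h\max|\phi|\quad\text{for all }i,i'.
\end{equation}

We first treat $f(x)=\sum_lw_l|x_l|+\frac12\|x\|^2$ and $b=\bA\hat x$, where
\[
w_l=\sqrt{\mu_1}\,\beta s_l/2,\quad \hat x_l=1/(\sqrt{\mu_1}s_l)\quad(l\le J),
\qquad w_l=\hat x_l=0\quad(l>J).
\]
The dual gradient is given by
\begin{equation}\label{eq:grad}
\bP\nabla\Psi(y)=\bH\bP y,\qquad
\scp{V_l}{\nabla\Psi(y)}=\mu_1S_{\beta s_l/2}(\scp{V_l}{y})-1/s_l\quad(l\le J).
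\end{equation}
Thus $\hat y=\mu_1^{-1/2}\sum_{l\le J}(w_l+\hat x_l)V_l$, and
\begin{equation}\label{eq:size}
\Psi(0)-\Psi^*=f(\hat x)\le J,\qquad
\|\hat y\|^2\le\sum_{l\le J}s_l^2\le Cs_1^2QT^2,\qquad C_0\le Cs_1^2QT^2 .
\end{equation}
Our task is to bound all residuals from below by an absolute constant.

\subsection{A stopping time and the linear part}
Let $N_k=\beta(\Psi(y_k)-\Psi^*)+\|z_k\|^2/(2\tau_{k-1}^2)$, and let $\sigma$ be the
first $k$ with $N_k>M$.

\begin{lemma}\label{lm:stop}
We have $\mathbb P(\sigma\le K)\le1/100$. For $k<\sigma$ we have $\|g_k\|^2\le CM$
and $\|g_k-\nabla\Psi(y_k)\|\le\nu$.
\end{lemma}
\begin{proof}
Since $N_k=\mathcal E_k(0)/\tau_{k-1}^2+\beta(\Psi(0)-\Psi^*)$,
Lemma~\ref{lm:energy} gives $\EE_kN_{k+1}\le(1-\theta_k)N_k+\theta_kJ$. So
$N_k+J\sum_{k\le j<K}\theta_j$ is a nonnegative supermartingale. Its initial value
is at most $J(2+2\log(1+T/2))\le M/100$, and the maximal inequality gives the first
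claim.

For $k<\sigma$ we have $\|\nabla\Psi(y_k)\|^2\le2\mu_1(\Psi(y_k)-\Psi^*)\le CM$ and
$\|z_k\|\le\tau_k\sqrt{2M}$. By~\eqref{eq:grad},
$\|y_k\|\le\|\hat y\|+C\|\nabla\Psi(y_k)\|$. Hence
$\|g_k-\nabla\Psi(y_k)\|\le\mu_1h\|p_k\|\le Cs_1hT\sqrt M\le\nu$.
\end{proof}

Put $g_k^\circ=1_{k<\sigma}\,g_k$ and $\xi_k=1_{k<\sigma}(G_k-hg_k)$. The $\xi_k$ are
martingale differences. For $\mu\in\{\mu_1,\dots,\mu_d\}$ define
\[
\bL_\mu=\begin{pmatrix}-\mu&1\\-\beta\mu&0\end{pmatrix},\qquad
\kappa_\mu(t)=\mu\,e_1^\top e^{t\bL_\mu}\binom1\beta,\qquad
\bar\kappa(t)=\frac1d\sum_\alpha\kappa_{\mu_\alpha}(t).
\]
The matrices $\bL_\mu$ are stable, uniformly in $\beta$. Fix $l>J$, let $\mu$ be the
eigenvalue of $V_l$, and put $X_k=(\scp{V_l}{v_k},\scp{V_l}{p_k})^\top$.
By~\eqref{eq:mom}, \eqref{eq:grad} and $h\le1/\tau_k$, for $k<\sigma$,
\[
X_{k+1}=\big(e^{h\bL_\mu}+\mathcal O(h/\tau_k)\big)X_k
-\Big(\binom1\beta+\mathcal O(1/\tau_k)\Big)\scp{V_l}{\xi_k},\qquad X_0=0 .
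\]
The coefficients are deterministic and depend on $l$ only through $\mu$. Let
$\Phi_{kj}$ be the transition matrix of the homogeneous recursion from time $j$ to
time $k$. In an equivalent norm with $|e^{t\bL_\mu}|\le e^{-3ct}$, the factor with
index $i$ has norm at most $\exp(-3ch+Ch/\tau_i)$. This is at most $e^{-2ch}$
except for $\mathcal O(m)$ indices $i$. This proves the first of the following
bounds, and replacing one factor at a time proves the second:
\begin{equation}\label{eq:Phi}
\|\Phi_{kj}\|\le Ce^{-2ch(k-j)},\qquad
\|\Phi_{kj}-e^{h(k-j)\bL_\mu}\|\le C\tau_j^{-1}e^{-ch(k-j)} .
\end{equation}

Call a vector $\sum_{j<k}\phi_j(\bH)\bP\xi_j$ a \emph{filtered sum} if the $\phi_j$
are deterministic and $|\phi_j|\le Ce^{-ch(k-j)}$. Solving the recursion shows that
$\bP v_k$, $\bP p_k$ and $\bP g_k$ agree with filtered sums when $k<\sigma$. For the
last one we write
\begin{equation}\label{eq:volterra}
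\bP g_k=-\sum_{j<k}\bR_{kj}\xi_j,\qquad \bR_{kj}=\kappa_{kj}(\bH)\bP,\qquad
\kappa_{kj}(\mu)=\kappa_\mu(h(k-j))+\mathcal O(\tau_j^{-1}e^{-ch(k-j)}).
\end{equation}
By~\eqref{eq:flat}, $\bar\kappa$ describes how much of the noise created in a row
returns to that row. Our eigenvalues make it small.

\begin{lemma}\label{lm:kernel}
We have $\bar\kappa(0)=1$, $|\bar\kappa|\le2$ and
$\int_0^\infty\bar\kappa^2\,dt\le15/d$.
\end{lemma}
\begin{proof}
Clearly $\kappa_\mu(0)=\mu$. Let $(v,p)^\top=e^{t\bL_\mu}(1,\beta)^\top$. The
quantity $\beta\mu v^2+p^2$ is nonincreasing, so
$|\kappa_\mu|\le\sqrt{\mu^2+\beta\mu}\le\mu+1$. Let $(v',p')$ be the solution for
$\mu'$ and put $I_0=\int vv'$, $I_1=\int vp'$, $I_2=\int pv'$. Integrating the
derivatives of $vv'$, $pp'$ and $vp'-pv'$ over $[0,\infty)$ gives
\[
(\mu+\mu')I_0=1+I_1+I_2,\qquad \mu I_1+\mu'I_2=\beta,\qquad
\mu I_1-\mu'I_2=\beta(\mu-\mu')I_0 .
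\]
Consequently
\[
\int_0^\infty\kappa_\mu\kappa_{\mu'}\,dt=\mu\mu'I_0=
\mu\mu'\,\frac{2\mu\mu'+\beta(\mu+\mu')}{2\mu\mu'(\mu+\mu')+\beta(\mu-\mu')^2}.
\]
For $\mu'=\mu$ this equals $(\mu+\beta)/2$. For $\mu'\le\mu/2$ it is at most
$\mu\mu'\big(\frac1{\mu+\mu'}+\frac{\mu+\mu'}{(\mu-\mu')^2}\big)\le7\mu'$. The sum
over all pairs is thus at most $d+14\sum_\alpha(\alpha-1)\mu_\alpha\le15d$.
\end{proof}

\subsection{The residual stays spread over the rows}
Put $\Gamma=\sqrt{JMh}$.

\begin{lemma}\label{lm:spread}
If $d$ is a sufficiently large absolute constant, then every entry of $g_k^\circ$,
and every entry of a filtered sum, has $L^8$ norm at most $C\Gamma$.
\end{lemma}
\begin{proof}
Let $\gamma_k=\max_{j\le k}\max_i\EE(g^\circ_{j,i})^8$ and $\gamma_{-1}=0$. Since
$\xi_{j,i}=g^\circ_{j,i}(1_{i_j=i}-h)$, we have
$\EE_j\xi_{j,i}^r\le h(g^\circ_{j,i})^r$ for $r=2,8$. Let $\omega_j$ be numbers with
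$|\omega_j|\le\omega$ and $h\sum_j\omega_j^2\le\omega^2$. Then~\eqref{eq:ros} and
H\"older's inequality give
\begin{equation}\label{eq:diag}
\EE\Big(\sum_{j<k}\omega_j\xi_{j,i}\Big)^8\le
2C_R\,\omega^6\,h\sum_{j<k}\omega_j^2\gamma_j .
\end{equation}
For a filtered sum let $D_j=((\phi_j(\bH)\bP-\bar\phi_j\bI)\xi_j)_i$.
By~\eqref{eq:flat} and Lemma~\ref{lm:stop}, we have
$\EE_jD_j^2\le Ch^2Me^{-ch(k-j)}$ and $\EE D_j^8\le Ch^4e^{-ch(k-j)}\gamma_j$. So
by~\eqref{eq:ros},
\begin{equation}\label{eq:off}
\EE\Big(\sum_{j<k}D_j\Big)^8\le C\Gamma^8+Ch^3\gamma_{k-1}.
\end{equation}

On the event $k<\sigma$, we use~\eqref{eq:volterra} to split $g_{k,i}$ into four
terms.
\begin{itemize}
\item The term $((\bI-\bP)g_k)_i$ has modulus at most $2\sqrt{Jh}\,\|g_k\|\le C\Gamma$.
\item One term is of the form~\eqref{eq:off}.
\item One is of the form~\eqref{eq:diag} with $\omega_j=\bar\kappa(h(k-j))$. By
Lemma~\ref{lm:kernel}, $h\sum_j\omega_j^2\le15/d+Ch\le16/d$, and we can take
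$\omega=2$.
\item One is of the form~\eqref{eq:diag} with $|\omega_j|\le C\tau_j^{-1}e^{-ch(k-j)}$
and $\omega=C$.
\end{itemize}
With $C'=4^7\cdot2C_R\cdot2^6\cdot16$, which does not depend on $d$, we obtain
\[
\EE(g^\circ_{k,i})^8\le C\Gamma^8+\Big(\frac{C'}d+Ch^3\Big)\gamma_{k-1}
+Ch\sum_{j<k}\tau_j^{-2}e^{-ch(k-j)}\gamma_j .
\]
Fix $d\ge4C'$. We have $Ch^3\le1/4$. For a large constant $C''$, the terms with
$j\ge C''m$ in the last sum contribute at most $\gamma_{k-1}/4$. Taking the running
maximum yields
\[
\gamma_k\le C\Gamma^8+\tfrac34\gamma_k+Ch\sum_{j<\min\{k,C''m\}}\gamma_j .
\]
The discrete Gronwall inequality gives $\gamma_k\le C\Gamma^8$. The claim for
filtered sums now follows from~\eqref{eq:diag} and~\eqref{eq:off}.
\end{proof}

We now define the energy of the linear part and the partial sums
of~\eqref{eq:volterra}:
\[
B_k=\frac\beta2\scp{\bP y_k}{\bH\bP y_k}+\frac{\|\bP z_k\|^2}{2\tau_{k-1}^2},
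\qquad Y^k_\ell=\sum_{j<\ell}\bR_{kj}\xi_j\quad(\ell\le k).
\]

\begin{lemma}\label{lm:good}
With probability at least $9/10$ we have $\sigma>K$, and all partial sums of the
following martingale differences are at most $\nu$ in modulus:
\begin{itemize}
\item[(i)] $Q\scp{V_l}{\xi_j}$, $j<K$, for each $l\le J$;
\item[(ii)] $1_{j<\sigma}(B_{j+1}-\EE_jB_{j+1})$, $j<K$;
\item[(iii)] $\|Y^k_{j+1}\|^2-\|Y^k_j\|^2-\EE_j\|\bR_{kj}\xi_j\|^2$, $j<k$, for each
$k\le K$.
\end{itemize}
\end{lemma}
\begin{proof}
For any matrix $\mathbf X$ we have
$\scp{G_j}{\mathbf XG_j}=\scp{\diag(\mathbf X)g_j}{G_j}$. Hence each difference has
the form $D_j=\scp{\rho_j}{\xi_j}$, with $\rho_j$ determined by $i_0,\dots,i_{j-1}$:
\begin{align*}
\text{(i)}\quad&\rho_j=QV_l,\\
\text{(ii)}\quad&\rho_j=-\beta\,1_{j<\sigma}\bP(g_j+z_j/\tau_j)
+\tfrac\beta2\diag((\bH+\beta\bI)\bP)\,g_j^\circ,\\
\text{(iii)}\quad&\rho_j=2\bR_{kj}Y_j^k+\diag(\bR_{kj}^2)\,g_j^\circ
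-2h\bR_{kj}^2g_j^\circ .
\end{align*}
Note that $Q\sqrt h\le\Gamma$, that $z_j/\tau_j=(1-\theta_j)p_j+v_j/\tau_j$, and that
$e^{ch(k-j)}\bR_{kj}Y_j^k$ is a filtered sum. By Lemmas~\ref{lm:stop}
and~\ref{lm:spread}, the entries of $\rho_j$ have $L^8$ norm at most
$C\Gamma\omega_j$, where $\omega_j=1$ in (i) and (ii), and $\omega_j=e^{-ch(k-j)}$
in (iii). Therefore
\[
\EE D_j^4\le16h\sum_i\EE(\rho_{j,i}g^\circ_{j,i})^4\le C\Gamma^8\omega_j^4 .
\]
By~\eqref{eq:ros} and Minkowski's inequality, the largest partial sum has fourth
moment at most $C\Gamma^8(\sum_j\omega_j^2)^2$. Summed over all our martingales,
this is at most $C\Gamma^8(JK^2+Km^2)\le C\varepsilon_*$. The claim follows from
Markov's inequality, \eqref{eq:small} and Lemma~\ref{lm:stop}.
\end{proof}

\subsection{Bursts and their persistence}
From now on we work on the event of Lemma~\ref{lm:good}, and the argument is
deterministic. The three lemmas below show that bursts occur on time, that their
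energy is stored in $B_k$, and that stored energy is visible in every residual.

\begin{lemma}\label{lm:burst}
There are constants $C_1,c_1>0$ such that, for $s_1$ large and $\nu$ small, the
following holds for all $l\le J$ with $r_l=C_1+s_l/(4Q)\le s_l/2$.
\begin{itemize}
\item[(a)] If $\tau_k\le s_l-r_l$, then $\scp{V_l}{g_k}=-1/s_l$.
\item[(b)] If $s_l+r_l\le\tau_K$, then
$h\sum_{k:\,|\tau_k-s_l|<r_l}\scp{V_l}{g_k}^2\ge c_1$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $s=s_l$. In this proof, the symbols for vectors denote their components along
$V_l$. Let $F_k=\mu_1S_{\beta s/2}(v_k)$. Then $g_k=F_k-1/s$ and
$G_k=-h/s+hF_k+\xi_k$. Put
\[
W_k=\frac1s+\max_{\ell\le k}\Big|\sum_{j<\ell}(hF_j+\xi_j)\Big| .
\]
By~\eqref{eq:dual}, $z_k=-\beta\sum_{j<k}\tau_jG_j$ and
$\tau_{k-1}^2y_k=\sum_{j<k}(h\tau_jz_j-\tau_j^2G_j)$. By~\eqref{eq:tau},
\[
h\sum_{j<k}\tau_j=\tau_k^2+\mathcal O(\tau_k),\qquad
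h\sum_{j<k}\tau_j^2\le\tau_k^3,\qquad
h\sum_{j<k}\tau_j^3=\tfrac12\tau_k^4+\mathcal O(\tau_k^3).
\]
Summation by parts now gives $z_k=\beta\tau_k^2/s+\mathcal O(\tau_kW_k)$, and then
$y_k=\beta\tau_k^2/(2s)+\mathcal O(\tau_kW_k)$. So for some constant $C_2$,
\begin{equation}\label{eq:fall}
\Big|p_k-\frac{\beta\tau_k}{2s}\Big|\le C_2W_k,\qquad
\Big|v_k-\frac{\beta\tau_k^2}{2s}\Big|\le C_2\tau_kW_k .
\end{equation}

Let $k_*$ be the first index with $F_k\ne0$, if there is one. For $k\le k_*$ we have
$W_k\le1/s+\nu/Q$ by Lemma~\ref{lm:good}(i). For these $k$, \eqref{eq:fall} has two
consequences. First, $v_k\ge-\beta s/2$ as long as $\tau_k\le2s$. Second,
$v_k-\beta s/2$ has the sign of $\tau_k-s$ whenever
$|\tau_k-s|\ge r':=4C_2(1+\nu s/Q)$. Choose $C_1=4C_2+3$ and $\nu\le1/(16C_2)$, so
that $r'\le r_l-3$. This proves (a). In case (b) it shows that $k_*$ exists, that
$|\tau_{k_*}-s|\le r'+1$, and that $v_{k_*}>\beta s/2$.

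All $k$ in the window $k_*\le k<k_*+m$ satisfy $|\tau_k-s|<r_l$. Let
$\Theta=(h\sum F_k^2)^{1/2}$, with the sum over this window. There we have
$W_k\le W:=1/s+\nu+\Theta$, and so $p_k\ge\frac18-C_2W$. By~\eqref{eq:mom}, every $k$
in the window with $k-k_*\ge m/2$ satisfies
\[
v_k-\frac{\beta s}2\ge v_k-v_{k_*}
=h\sum_{k_*<j\le k}p_j-\sum_{k_*\le j<k}G_j\ge\frac1{16}-(C_2+2)W .
\]
There are at least $m/4$ such indices, and $\mu_1\ge1$. Hence
$2\Theta\ge\frac1{16}-(C_2+2)(1/s+\nu+\Theta)$. For $s_1$ large and $\nu$ small this
gives $\Theta-1/s\ge c$, which proves (b).
\end{proof}

\begin{lemma}\label{lm:store}
For $k_0<\ell$ we have
\[
B_\ell\ge\frac14\exp\Big(-Ch\sum_{j=k_0}^{\ell-1}\big(\tau_j^{-1}+1-\beta\big)\Big)\;
h\sum_{j=k_0}^{\ell-1}\|(\bI-\bP)g_j\|^2-2\nu .
\]
\end{lemma}
\begin{proof}
Write $y,z,v$ for $\bP y_j,\bP z_j,\bP v_j$, and $\|v\|_\bH^2=\scp v{\bH v}$. Note
that $\bH v=\bP g_j$. By~\eqref{eq:dual},
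\[
B_{j+1}=\frac\beta2\|v\|_\bH^2+\frac{\|z\|^2}{2\tau_j^2}
-\beta\scp{\bH v+z/\tau_j}{G_j}+\frac\beta2\scp{G_j}{(\bH+\beta\bI)\bP G_j}.
\]
Take $\EE_j$ and use $v-\theta_jz=(1-\theta_j)y$:
\[
\EE_jB_{j+1}=\frac\beta2(1-\theta_j)^2\|y\|_\bH^2
+\frac{\|z\|^2-\beta h^2\|z\|_\bH^2}{2\tau_j^2}
+\beta h\Big[\frac12\sum_i((\bH+\beta\bI)\bP)_{ii}\,g_{j,i}^2-\|\bP g_j\|^2\Big].
\]
The first two terms are together at least $(1-2\theta_j-Ch^2)B_j$.
By~\eqref{eq:flat} the diagonal entries in the bracket are at least $1+\beta-CJh$.
So the bracket is at least
\[
\tfrac12\|(\bI-\bP)g_j\|^2-\Big(\frac{1-\beta}2+CJh\Big)\|\bP g_j\|^2 .
\]
This is where noise and dissipation cancel for $\beta=1$. Since
$\|\bP g_j\|^2\le CB_j$ and $Jh\le1/\tau_j$, we obtain
\[
B_{j+1}\ge\big(1-Ch(\tau_j^{-1}+1-\beta)\big)B_j+\tfrac h4\|(\bI-\bP)g_j\|^2+D_j,
\]
with $D_j$ from Lemma~\ref{lm:good}(ii). Iterate this from $k_0$ to $\ell$. The $D_j$
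receive nondecreasing weights in $[0,1]$, so by summation by parts they contribute
at least $-2\nu$.
\end{proof}

Choose a constant $\eta\in(0,\frac12]$ with $\bar\kappa\ge\frac34$ on $[0,2\eta]$ for
all $\beta\in[\frac12,1]$.

\begin{lemma}\label{lm:see}
Let $s_1$ be large. If $\ell=k-\lceil\eta m\rceil\ge0$ and $\tau_\ell\ge s_1$, then
$\|g_k\|^2\ge cB_\ell-3\nu$.
\end{lemma}
\begin{proof}
Lemma~\ref{lm:good}(iii) and~\eqref{eq:volterra} give, for every $k'\ge\ell$,
\begin{equation}\label{eq:sub}
\|g_{k'}\|^2\ge\|Y^{k'}_{k'}\|^2\ge\|Y^{k'}_\ell\|^2
+\sum_{j=\ell}^{k'-1}\EE_j\|\bR_{k'j}\xi_j\|^2-2\nu .
\end{equation}
For $\ell\le j<k$, \eqref{eq:volterra} gives $\bar\kappa_{kj}\ge\frac23$. Hence the
mean of $\kappa_{kj}^2$ is at least $\frac49$, and by~\eqref{eq:flat}
\[
\EE_j\|\bR_{kj}\xi_j\|^2=h\sum_i(\bR_{kj}^2)_{ii}\,g_{j,i}^2-h^2\|\bR_{kj}g_j\|^2
\ge\tfrac h4\|g_j\|^2 .
\]
Apply~\eqref{eq:sub} first with $k'=k$, and then with $k'=j$ for each such $j$. This
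yields
\[
\|g_k\|^2\ge\frac h4\sum_{j=\ell}^{k-1}\|Y^j_\ell\|^2-3\nu .
\]
The component of $Y_\ell^j$ along $V_l$, $l>J$, is $-\mu e_1^\top\Phi_{j\ell}X_\ell$.
The function $t\mapsto e_1^\top e^{t\bL_\mu}X$ vanishes on $[0,\eta]$ only for $X=0$.
By compactness, $\int_0^\eta(\mu e_1^\top e^{t\bL_\mu}X)^2dt\ge c\|X\|^2$. For $s_1$
large, \eqref{eq:Phi} transfers this to the sum:
\[
h\sum_{j=\ell}^{k-1}\|Y^j_\ell\|^2\ge c\big(\|\bP v_\ell\|^2+\|\bP p_\ell\|^2\big).
\]
The right-hand side is at least $cB_\ell$, because $y_\ell=v_\ell-hp_\ell$ and
$z_\ell=y_\ell+\tau_\ell p_\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix $s_1$ as required by Lemmas~\ref{lm:burst} and~\ref{lm:see}, and let $k\le K$.

Suppose first that $\tau_k\le3s_1$. There is an $l\le J$ with $6s_1\le s_l\le12s_1$,
and Lemma~\ref{lm:burst}(a) gives $\|g_k\|\ge1/(12s_1)$.

Otherwise $\ell=k-\lceil\eta m\rceil$ is nonnegative and $\tau_\ell\ge2s_1$. Let $l$
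be the largest index with $s_l+r_l\le\tau_\ell$. It exists since $r_1\le s_1/2$, and
$l<J$ since $s_J>2T\ge\tau_K$. Let $k_0$ be the first index with
$\tau_{k_0}>s_l-r_l$. From $\tau_\ell<s_{l+1}+r_{l+1}$ and~\eqref{eq:tau} we get
$h(\ell-k_0)\le C(1+s_l/Q)$. Since $(1-\beta)s_l\le2(1-\beta)T\le2Q$, it follows that
\[
h\sum_{j=k_0}^{\ell-1}\big(\tau_j^{-1}+1-\beta\big)
\le C\Big(1+\frac{s_l}Q\Big)\Big(\frac2{s_l}+1-\beta\Big)\le C .
\]
The indices in Lemma~\ref{lm:burst}(b) lie in $[k_0,\ell)$. Thus
Lemma~\ref{lm:store} gives $B_\ell\ge c-2\nu$, and Lemma~\ref{lm:see} gives
$\|g_k\|^2\ge c-C\nu$.

Now fix $\nu$ small enough. In both cases $\|\bA\tilde x_k-b\|=\|g_k\|$ exceeds a
positive absolute constant. By Lemma~\ref{lm:stop}, so does
$\|\bA x_k-b\|=\|\nabla\Psi(y_k)\|$. Together with~\eqref{eq:size}, this proves the
theorem for the weighted objective with $n=m$.

It remains to pass to~\eqref{eq:spf}. For $\lambda'>0$ let
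$n_l=\max\{1,\lceil(w_l/\lambda')^2\rceil\}$. Replace the $l$-th column of $\bA$ by
$n_l$ copies of it, each divided by $\sqrt{n_l}$, and keep $b$. This does not change
$\bA\bA^\top$. We have $n_lS_{\lambda'}(t/\sqrt{n_l})^2=S_{\lambda'\sqrt{n_l}}(t)^2$.
So for the objective $\lambda'\|x\|_1+\frac12\|x\|^2$, the new dual function is the
old one with each $w_l$ replaced by $w_l'=\lambda'\sqrt{n_l}$. It is minimized by
$\mu_1^{-1/2}\sum_{l\le J}(w'_l+\hat x_l)V_l$.

As $\lambda'\to0$ we have $w_l'\to w_l$. Hence $C_0$ converges, and so do all
residuals along each of the finitely many index sequences of length $K$. For small
$\lambda'$ the bound therefore holds on the same event with half the constant.
Finally, multiplying $\lambda'$ and $b$ by $\lambda/\lambda'$ multiplies $C_0$ and
all squared residuals by the same factor. \qed

\section{Conclusions}\label{sec:conclusion}
For unit rows and under condition~\eqref{eq:range}, the best squared residual of
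ARBK$(\beta)$ within $T$ epochs has the worst-case order
\[
\frac{C_0}{T^2\,(1+(1-\beta)T)} .
\]
The standard choice $\beta=1$ is thus the only fixed value in $[\frac12,1]$ that
loses the cubic rate of Nesterov's method. A smaller value recovers it, at the price
of a factor $1/\beta$ in~\eqref{eq:source}.

We did not optimize the constants. The condition number in
Theorem~\ref{thm:lower} is absolute but very large, and we give no bound on the
number of columns in the unweighted instance. The exact rate for $K\gg m^2$ and the
rate for $\lambda=0$ are not determined here.

\end{document}
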